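# Learning Approximately Optimal Search Tree Abstractions Without a State Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

State abstraction lets tree search look deep into a stochastic environment by merging successor states that behave alike. Abstraction refining decides what to merge using a distance between states, which the user must supply. Unfortunately, the natural choice, a bisimulation metric, is itself hard to learn. In this work, we show that the abstraction can be learned without such a distance. Our algorithm needs only a resettable simulator for a finite-horizon MDP and a way to compare immediate observations, such as rewards. The state space is arbitrary. Given $N$, the algorithm returns an abstract tree with at most $N$ nodes. With probability $3/4$, its bisimulation error is at most $O(H^2\log(2NHA/\epsilon))$ times that of the best $N$-node tree, plus $\epsilon$, and its running time is polynomial in $N$, the horizon $H$, the number of actions $A$, $1/\epsilon$, and the expected size of a determinized search tree. In particular, if merging bisimilar siblings leaves at most $N$ nodes below each of two states, then their bisimulation distance can be estimated in polynomial time. The degree of the polynomial is a very large absolute constant.

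## 1 Introduction

A decision-time planner builds a tree of possible futures and acts on what it finds there. In a stochastic environment, the size of this tree depends on which random outcomes the planner treats as different. If it keeps two successors of every transition, even noise with no effect on behavior costs a factor of $2^H$ over $H$ steps. If it keeps one, it overlooks the outcomes that matter.

Sokota, Ho, Ahmad and Kolter [19] address this problem with abstraction refining, which merges a sampled successor into an existing sibling when the two are close. The tree then branches only where stochasticity is important. However, the method must be told what is close. Its authors identify a bisimulation metric as the natural answer, and they observe that learning one in a large MDP with arbitrary transition distributions remains a challenge.

The difficulty is a circularity. To compare two states, one must compare their successor distributions, and to do that one must already know which successors are alike. Direct nested sampling takes time exponential in $H$, even when the abstract tree has only $O(H)$ nodes. It is therefore natural to ask whether a small abstraction can be found efficiently whenever one exists.

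In this work, we propose a method, called abstraction fitting, that does so up to an approximation factor of $O(H^2\log(2NHA/\epsilon))$. It uses no state features, function class or equality test between states. Its cost is polynomial in the size $N$ of the abstraction, the expected size $D$ of a determinized tree, $H$, $A$ and $1/\epsilon$. For policy evaluation, $D\le H$. For control, the abstraction covers every action that has not been pruned in advance.

The analysis has two parts. First, we show that abstract trees can be fitted from the leaves upward against tests of polynomial size, in such a way that errors add across levels and the node budget is met exactly. Second, we show that these tests, which nest up to $H$ conditional expectations, can be evaluated from a simulator in polynomial time.

## 2 Background

We consider a process with $A$ actions, horizon $H$, transition function $\mathcal T$ and nonterminal initial state $s_0$. Each transition increases the depth of the state by one. There is a recognizable absorbing terminal state $\bot$, which may occur at any depth and is the only state at depth $H$. The planner may sample from $\mathcal T(x,a)$ at any state $x$ that it has encountered.

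Each state carries an observation. The planner can compute a pseudometric $\rho\le1$ on observations, with $\rho(x,\bot)=1$ for $x\neq\bot$. For an MDP with rewards in $[0,1]$, one may take $\rho(x,y)=\max_a|\mathcal R(x,a)-\mathcal R(y,a)|$ for nonterminal states. Observations may also include the output of an evaluation function. All functions and kernels are assumed measurable. Simulator calls, evaluations of $\rho$, random draws and real arithmetic operations each count as one step.

### 2.1 The Bisimulation Metric

Let $\mathcal W_d$ denote the Kantorovich (optimal transport) distance with cost $d$. For states of equal depth, possibly from different processes, put $d=0$ at depth $H$ and otherwise

$$d(x,y)=\rho(x,y)+\max_a\mathcal W_d\big(\mathcal T(x,a),\mathcal T(y,a)\big).$$

This is a pseudometric bounded by $H$. With the choice of $\rho$ above, it dominates the finite-horizon version of the metric of Ferns et al. [8]. When $A=1$, it is the nested distance of Pflug and Pichler [17].

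### 2.2 Abstract Trees

An *abstract tree* is a process whose nonterminal states form a finite rooted tree. Each node has an observation and, for each action $a$, a distribution over its $a$-children and $\bot$. We identify a node $z$ with its subtree and write $|z|$ for the number of nodes in it, with $|\bot|=0$. Our benchmark is

$$\mathrm{OPT}_N=\inf\{d(s_0,T):1\le|T|\le N\}.$$

A *determinized tree* is grown from $s_0$ by sampling one successor for each action at each nonterminal node. We write $D$ for its expected number of nonterminal nodes. A fixed pruning rule can be imposed by making the pruned actions lead to $\bot$.

## 3 Abstraction Fitting

Abstraction fitting maintains a pool $\mathcal P_t$ of candidate abstract trees for each depth $t$. Every pool contains $\bot$, and the children of trees in $\mathcal P_t$ are copies of trees in $\mathcal P_{t+1}$. The method rests on two ideas.

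The first idea is to let the pool supply its own features. For $u,v\in\mathcal P_t$ we define a *test* $\phi_{u,v}$, which is a function on all states of depth $t$. At depth $H$ it is zero. Otherwise, let $a$ attain the maximum in $d(u,v)$, and let $u_i$ and $v_j$ be the $a$-successors of $u$ and $v$, with probabilities $p_i$ and $q_j$. Transport duality gives $\alpha_i,\beta_j\in[-H,H]$ such that $\alpha_i-\beta_j\le d(u_i,v_j)$ and $\sum p_i\alpha_i-\sum q_j\beta_j$ equals the transport cost. Put

$$\phi_{u,v}(x)=\rho(x,v)+\mathbb E_{x'\sim\mathcal T(x,a)}\max_i\min_j\big[\phi_{u_i,v_j}(x')-d(u_i,v_j)+\alpha_i\big]+\text{const},\tag{1}$$

where the constant makes $\phi_{u,v}(v)=0$. Let $\Phi(x)$ be the vector of all tests at the depth of $x$, and define

$$\Delta(x,y)=\|\Phi(x)-\Phi(y)\|_\infty,\qquad \Gamma(x,y)=\rho(x,y)+\max_a\mathcal W_\Delta\big(\mathcal T(x,a),\mathcal T(y,a)\big),$$

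with $\Gamma=0$ at depth $H$.

The second idea concerns how sampled successors are clustered. A constant-factor clustering algorithm would multiply the error inherited from deeper levels, giving an exponential loss. We instead approximate only the geometry of the samples, and then optimize exactly. We use the theorem of Fakcharoenphol, Rao and Talwar [7]: given $M$ points in a metric space, one can sample in polynomial time a weighted tree containing them, whose distances dominate the original distances and, for each pair, exceed them by a factor $O(\log M)$ in expectation. Coinciding points are joined by edges of length zero. We call the result an *embedding tree*.

Given an embedding tree of vectors $f_1,\dots,f_M$, a *labeling* $\ell$ assigns an element of $\mathcal P_{t+1}$ to each vertex. A *piece* is a maximal connected set of vertices with the same label. The *charge* of $\ell$ is the sum, over pieces, of the size of the label. Its *cost* is $\frac1M\sum_j\|f_j-\Phi(\ell(j))\|_\infty$.

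Let $\eta=c_0(\epsilon/NHA)^3$ for a small absolute constant $c_0$. Put $M=\lceil(10NHA/\eta)^3\rceil$ and $\kappa=\eta/(NH)$.

**Algorithm 1** Abstraction Fitting

1. Draw $\lceil\kappa^{-1}\ln(20N)\rceil$ determinized trees. Call their states, together with $\bot$, the *population*. Initialize every pool to $\{\bot\}$.
2. For $t=H-1,\dots,0$ and each nonterminal population state $y$ of depth $t$:
   - For each action $a$, draw $x_1,\dots,x_M\sim\mathcal T(y,a)$ and compute estimates $f_j$ of $\Phi(x_j)$. Draw $\lceil\log_2(40NA)\rceil$ embedding trees of these estimates.
   - For each $m\le N$, choose for every action one embedding tree and a labeling of it. Minimize the largest cost, subject to total charge at most $m-1$.
   - Add the resulting tree $T_{y,m}$ to $\mathcal P_t$. Its root has the observation of $y$. Each piece for action $a$ contributes a copy of its label as an $a$-successor, with probability equal to the fraction of samples in the piece.
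3. Return $\widehat T=T_{s_0,N}$.

The estimates are computed so that, with probability $19/20$, all of them are within $\eta$ in every coordinate. Section 3.2 explains how.

### 3.1 Approximation Guarantee

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every process as in Section 2, every $N\ge1$ and every $\epsilon\in(0,1)$. With probability at least $3/4$, abstraction fitting halts within $(2NHAD/\epsilon)^C$ steps and returns a tree with $|\widehat T|\le N$ and*

$$d(s_0,\widehat T)\le C H^2\log(2NHA/\epsilon)\cdot\mathrm{OPT}_N+\epsilon.$$

*Proof.* The size bound holds by construction. Section 3.2 shows that the time bound holds with probability $9/10$.

Fix a reference tree $z_0$ with at most $N$ nodes and $d(s_0,z_0)\le\mathrm{OPT}_N+\eta$. A policy on this tree generates a trajectory $z_0,z_1,\dots$. For a reference node $z$ of depth $t$, or for $z=\bot$, put

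$$e(z)=\min\{\Gamma(z,u):u\in\mathcal P_t,\ |u|\le|z|\},$$

and let $u(z)$ attain the minimum. Assume the events of Lemmas 2 and 3, which together fail with probability at most $3/20$.

Follow any policy until depth $t$, and thereafter follow the actions that attain the maximum in Lemma 3. Unrolling Lemma 3 and applying Lemma 2 at each depth gives

$$\mathbb E\,e(z_t)\le E\quad\text{and}\quad\Gamma(z_0,\widehat T)\le E,\qquad E=O(H\log M)(\mathrm{OPT}_N+\eta),\tag{2}$$

for every policy and every $t$.

It remains to pass from $\Gamma$ to $d$. Put $J(z)=d(z,u(z))$. By Lemma 1, $d=\Delta$ on the pool and $\Delta\le\Gamma$ everywhere. Hence, for a reference state $z'$ and a pool tree $v$ of the same depth,

$$d(z',v)\le J(z')+\Delta(u(z'),v)\le J(z')+e(z')+\Delta(z',v).$$

Integrating against the couplings that define $\Gamma(z,u)$ gives, for every pool tree $u$ at the depth of $z$,

$$d(z,u)\le\Gamma(z,u)+\max_a\mathbb E_{z'\sim\mathcal T(z,a)}[J(z')+e(z')].$$

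Apply this with $u=\widehat T$ at the root and with $u=u(z)$ below it. Along the maximizing actions, (2) yields

$$d(z_0,\widehat T)\le\Gamma(z_0,\widehat T)+2\sum_{t=1}^{H-1}\mathbb E\,e(z_t)\le2HE.$$

The triangle inequality and the choice of $\eta$ finish the proof. □

The lemmas below are proved in the appendix.

**Lemma 1.** *For states of equal depth, $\Delta\le\Gamma\le d$. Equality holds when both states belong to the pool.*

**Lemma 2.** *There are numbers $r(z)\geq0$, with $r(\bot)=0$, such that $\mathbb E\,r(z_t)\le\mathrm{OPT}_N+2\eta$ for every policy and every $t$. With probability $19/20$, every reference node $z$ is within distance $r(z)$ of a population state of the same depth.*

**Lemma 3.** *Given the event of Lemma 2, with probability $9/10$ every reference node satisfies*

$$e(z)\le O(\log M)(r(z)+\eta)+\max_a\mathbb E_{z'\sim\mathcal T(z,a)}\,e(z'),$$

*and at the root the same bound holds for $\Gamma(z_0,\widehat T)$.*

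### 3.2 Runtime Analysis

By Markov's inequality, the population has polynomial size with probability $19/20$. The pools and the vectors $\Phi$ then have polynomial size as well. Distances, tests and test values on pool trees are computed by backward induction and polynomially many transport problems. Two computations remain.

The first is the choice of labelings. Root the embedding tree, and charge for a label at the root and at each vertex whose label differs from its parent's. Dynamic programming over triples (vertex, label, budget) finds the cheapest labeling for each budget up to $N$. A second dynamic program divides the budget among the actions.

The second is the evaluation of tests on real states. Define *formulas* by

$$\phi::=\text{atom}\mid\max(\phi,\phi)\mid\min(\phi,\phi)\mid\langle a\rangle\phi.$$

An atom is a known function of the state with values in $[0,1]$, and $\langle a\rangle\phi(x)=\mathbb E_{x'\sim\mathcal T(x,a)}\phi(x')$. The size of a formula is the number of nodes in its parse tree.

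**Proposition 1.** *There is an algorithm* Eval *that, for every formula of size $m$, every state and every $\epsilon\in(0,1)$, estimates the value of the formula with root mean square error at most $\epsilon$. Its expected number of steps, counting each atom evaluation as one, is $(2m/\epsilon)^{O(1)}$.*

The proof is in Appendix A.2. To apply it, unroll (1). Each occurrence of a test corresponds to a pair of equally long trajectories in $u$ and $v$. A trajectory is determined by its length and its last nonterminal node, so there are at most $(H+1)(N+1)^2$ occurrences.

Regard histories as states and push all additive terms to the leaves, where they sum to $O(H^2)$ in absolute value. After an affine rescaling, each test is a formula of size $O(HN^2)$. By Chebyshev's inequality, an inverse polynomial error in Proposition 1 makes all estimates $\eta$-accurate with probability $19/20$. By Markov's inequality, their total cost is polynomial with probability $19/20$.

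## 4 Consequences

**Competing With Abstraction Refining** We first compare against a fully expanded tree built with access to the true metric.

**Corollary 1.** *Suppose that a tree of $N$ real states, rooted at $s_0$, has the following property. For every node and action $a$, the successors can be mapped to the node's $a$-children or to $\bot$, with mean distance at most $\delta$ under $d$. Then Theorem 1 gives an abstract tree with at most $N$ nodes and error $O(H^3\delta\log(2NHA/\epsilon))+\epsilon$.*

*Proof.* Give each child the probability mapped to it, and let $\tilde x$ be the resulting abstract node for the real state $x$. The triangle inequality gives $d(x,\tilde x)\le\delta+\max_{x'}d(x',\tilde x')$, where $x'$ ranges over the children and $\bot$. Hence $\mathrm{OPT}_N\le H\delta$. □

**Computing the Metric** Suppose that a process with an $N$-node search tree is corrupted by arbitrary noise in its state representation, so that no state is ever seen twice. If the noise affects neither observations nor dynamics, the distance to that tree remains zero.

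**Corollary 2.** *Suppose that two states of equal depth are each at distance zero from an abstract tree with at most $N$ nodes. Given $N$, their distance $d$ can be estimated within $\epsilon$, with probability $1-\delta$, in time polynomial in $N$, $H$, $A$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* For either state, $\mathrm{OPT}_N=0$. The probability of being nonterminal after a fixed action sequence is 1-Lipschitz for $d$, so $D\le N$. Run the algorithm $O(\log(2/\delta))$ times with accuracy $\epsilon/6$, cutting off each run at the time bound. With probability $1-\delta/2$, a majority of the runs succeed. Select an output within $\epsilon/3$ of the outputs of a majority of the runs. It is within $\epsilon/2$ of the state. Return the distance between the two selected trees. □

The same trees give the metric of Ferns et al. within $\epsilon$, since that metric is dominated by $d$. If siblings are either bisimilar or at least a known $\gamma$ apart, then Corollary 2 with $\epsilon=\gamma/3$ decides which. Any planner that merges bisimilar siblings can then be run on the corrupted process, with polynomial overhead per comparison.

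## 5 Closing Discussion

**On the Size of the Tree** The parameter $N$ counts tree nodes, and it cannot be replaced by the number of bisimulation classes. A deterministic binary tree with one hidden unit reward has $O(H)$ classes. It is at distance one from the tree without the reward, yet telling the two apart takes $\Omega(2^H)$ calls [12].

Our guarantee concerns the whole tree left by a fixed pruning rule. It does not compete with the smaller, adaptively expanded tree of a particular MCTS run. We do not know whether the approximation factor is tight, and the running time is far from practical.

**Related Work** Hostetler et al. [11] analyze tree search with given abstractions and with adaptively refined ones. Existing methods for bisimulation metrics work with enumerated states [8], deterministic dynamics [3], or learned representations [21]. Guarantees for reinforcement learning with resets and rich observations use a value function class [16] or a policy class [14]. The latter work also identifies states by running tests from them. For explicitly given scenario trees, Kovacevic and Pichler [13] reduce the nested distance by iterative improvement. We know of no earlier polynomial-time guarantee relative to the best $N$-node tree at unbounded horizon.

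Testing bisimilarity by copying states goes back to Larsen and Skou [15]. The tests in (1) follow the logical characterizations of bisimulation metrics [6, 2]. Solving a clustering problem exactly on an embedding tree is a standard use of [7]. Here the inherited error is kept outside the embedding.

Proposition 1 includes optimal stopping as a special case, for which Chen and Goldberg [4] give a bound of $\exp(O(\epsilon^{-2}))H^{O(1/\epsilon)}$. Multilevel methods [9] give polynomial dependence on $1/\epsilon$ for a fixed nesting depth [20] or a fixed discount factor [1]. Our proof borrows their recursion on accuracy. It also uses heavy path decomposition, martingale corrections as in [10, 18], and elimination by a random sample in the spirit of Clarkson [5].

**Summarizing Remarks** Abstraction refining uses a supplied geometry to branch only where stochasticity matters. This work shows that, for finite-horizon trees, an abstraction of the same size can be learned from a simulator and immediate observations. The price is a factor $O(H^2\log(2NHA/\epsilon))$ in error and time polynomial in $N$, $D$, $H$, $A$ and $1/\epsilon$.

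## A Appendix

### A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* We proceed by backward induction on depth. The max-min expression $g$ in (1) is 1-Lipschitz for $\Delta$, so $\Delta\le\Gamma$. The inequality $\Gamma\le d$ follows from $\Delta\le d$ at the next depth.

Suppose inductively that $\phi_{u_i,v_j}(u_i)=d(u_i,v_j)$. Then $g(u_i)\ge\alpha_i$ and

$$g(v_j)\le\max_i[\alpha_i-d(u_i,v_j)]\le\beta_j.$$

Therefore $\phi_{u,v}(u)-\phi_{u,v}(v)\ge d(u,v)$. Since $\Delta\le d$, equality holds. □

*Proof of Lemma 2.* Let $\mu_w$ be the law of the real state after the action sequence $w$. Let $w(z)$ be the action sequence leading to $z$, and put

$$r(z)=\sup\{r\le H:\mu_{w(z)}(d(\cdot,z)<r)\le\kappa\}.$$

The open ball of radius $r(z)$ has mass at most $\kappa$, and the closed ball has mass at least $\kappa$. Each determinized tree contains a draw from every $\mu_w$, possibly $\bot$. Hence all the closed balls meet the population, except with probability $N(1-\kappa)^{\kappa^{-1}\ln(20N)}\le1/20$.

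Fix $t$. For $w$ of length $t$, let

$$\psi_w(x)=\max_{z:\,w(z)=w}(r(z)-d(x,z))_+,$$

where an empty maximum is zero. For shorter $w$, let $\psi_w(x)=\max_a\mathbb E_{x'\sim\mathcal T(x,a)}\psi_{wa}(x')$. These functions are 1-Lipschitz for $d$, by induction. For every policy, $\mathbb E\,r(z_t)\le\psi_\emptyset(z_0)$. Replacing maxima by sums gives $\psi_\emptyset(s_0)\le NH\kappa=\eta$. Thus $\mathbb E\,r(z_t)\le\eta+d(s_0,z_0)$. □

*Proof of Lemma 3.* Fix $z$ and a population state $y$ with $d(y,z)\le r=r(z)$. If $y=\bot$, then $e(z)\le r$. Otherwise, fix an action $a$ and condition on the deeper pools.

Realize the samples as independent pairs $(x_j,z^j)$ from a coupling of $\mathcal T(y,a)$ and $\mathcal T(z,a)$ of cost at most $r+\eta$. The second marginal has at most $N$ atoms. By Hoeffding's inequality, except with probability $1/(40NA)$, the average of $d(x_j,z^j)$ is at most $r+2\eta$, and the empirical law of the $z^j$ is within total variation $\eta/H$ of $\mathcal T(z,a)$.

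Put $R_j=\|f_j-\Phi(z^j)\|_\infty$. When the estimates are accurate, the average of the $R_j$ is $\bar R\le r+3\eta$. For each sampled value $z'$, let $j(z')$ minimize $R_j$ subject to $z^j=z'$. Then $\|f_j-f_{j(z^j)}\|_\infty\le2R_j$. By Markov's inequality, except with probability $1/(40NA)$, one of the embedding trees has a distance $d_E$ with

$$\tfrac1M\textstyle\sum_j d_E(j,j(z^j))\le O(\log M)\bar R.$$

Assign each vertex $p$ of this tree to the $z'$ that minimizes the score

$$d_E(p,j(z'))+R_{j(z')}+e(z'),$$

breaking ties in a fixed order, and label it $u(z')$. Moving from $p$ toward $j(z')$ lowers the score of $z'$ at least as much as any other score. Hence the vertices assigned to $z'$ are connected, and the charge is at most the total size of the $a$-children of $z$.

By the triangle inequality and $\Delta\le\Gamma$, the cost of sample $j$ is at most its smallest score. This is at most $d_E(j,j(z^j))+R_j+e(z^j)$. Since $e\le H$, the labeling has cost at most

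$$O(\log M)(r+\eta)+\mathbb E_{z'\sim\mathcal T(z,a)}e(z').\tag{3}$$

Over all actions, these labelings have total charge at most $|z|-1$. So for every $m\ge|z|$, each labeling used for $T_{y,m}$ costs at most the maximum of (3) over $a$. Couple $z^j$ with the label of sample $j$. This shows that $\mathcal W_\Delta(\mathcal T(z,a),\mathcal T(T_{y,m},a))$ exceeds the cost of the labeling by at most $\eta+\bar R$. Adding $\rho(z,y)\le r$ bounds $\Gamma(z,T_{y,m})$ as required.

Take $m=|z|$, and at the root also $m=N$. A union bound over nodes, actions and the accuracy of the estimates gives failure probability at most $1/10$. □

### A.2 Proof of Proposition 1

Notation in this section is local. *Accuracy* means root mean square error, and implicit constants are absolute. Eval returns $0$ if $\epsilon\ge1$, and otherwise evaluates atoms exactly. For any other formula, follow the parse tree from the root, always entering a largest child. The subformulas hanging off this path have sizes at most $m/2$, and their sizes sum to at most $m$.

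A *point* $x$ consists of a state and a position on this path. The position is a max gate, a min gate or the final atom. Let $V(x)$ be the value of the subformula there. At a gate, let $G(x)$ and $Q(x)$ be the values of the children off and on the path, so that $V=\mathrm{op}(G,Q)$, where op is max or min. At a final point, put $G=V$ and read $\mathrm{op}(G,\cdot)$ as $G$. Add a starting point at which $Q$ is the value to be estimated. We thus have a game in which either player may stop at its own gates, with payoff $G$.

A *model of order $K$ and loss $\lambda$* is a Markov kernel $P$ from nonfinal points to points at later positions, with a sampler that returns $x'\sim P(x)$ and a number $\xi$. Put $c=K^{-25}\epsilon$, and define by backward induction

$$q^\pm=Pw^\pm,\qquad w^\pm=\mathrm{op}(G,q^\pm\pm c).$$

We require, at every nonfinal point $x$:

- **(M1)** $Q-\lambda\le q^-$ and $q^+\le Q+\lambda$.
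- **(M2)** $\mathbb E\xi=0$ and $\|V(x')-\xi-Q(x)\|_2\le K^2\epsilon$.

Since $q^-\le q^+$, both are within $\lambda$ of $Q$. Condition (M1) says that either player could pay a toll $c$ per move and lose little. Thus a model of small order has a short effective horizon.

**Lemma 4.** *For all sufficiently large $K$, a model of order $K$ and loss $\lambda\le\epsilon/8$ yields a model of order $K^{49/50}$ and loss $\lambda+O(\epsilon/\sqrt K)$. One new sample uses, in expectation, $K^{O(1)}$ steps, old samples, calls to* Eval *with size at most $m/K$ and accuracy $K^{-26}\epsilon$, and calls with size at most $m$ and accuracy $K\epsilon$.*

*Proof.* Put

$$h=\epsilon/K,\quad b=K\epsilon,\quad R=K^2\epsilon,\quad B=K^{11},\quad\alpha=K^{-26}\epsilon.$$

The new toll is $c'=c\sqrt K$. Let $\bar Q$ and $\bar V$ be the mean outputs of Eval for $Q$ and $V$ at accuracy $b$. They are within $b$ of $Q$ and $V$. By averaging, $\bar Q$ can be estimated to accuracy $\alpha$.

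**The construction.** Each *visit* to a point $x$ performs the following steps with fresh randomness. All estimates have accuracy $\alpha$.

*Step 1.* The visit is *flagged* if $x$ is final or its off-path child has size greater than $m/K$. Otherwise, compute estimates $\hat G$ of $G$ and $\hat Q$ of $\bar Q$. Let $\sigma=1$ at a max gate and $\sigma=-1$ at a min gate. Flag the visit if $\sigma(\hat G-\hat Q)>4b$, and also independently with probability $1/B$. An unflagged visit is *idle* if $\sigma(\hat G-\hat Q)<-4b$, and *contested* otherwise.

Let $n(x)$ be the expectation of $\bar V$ at the first flagged visit of a $P$-path leaving $x$.

*Step 2.* At a contested visit, estimate $n(x)$ by $\hat n$ and put $z=\hat G-\hat n$. Independently *mark* the visit with probability $1/K$.

For $\theta$ in the grid $\Theta=(-R+h\mathbb Z)\cap[-R,R]$, a *trial* from $x$ follows a $P$-path, performing Steps 1 and 2, until the first visit of one of these types:

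- (a) a flagged visit, with penalty $2R$;
- (b) a contested min visit with $z<\theta-h$, with penalty $2R+|z|$;
- (c) a marked contested max visit with $z\ge\theta$, with penalty $0$.

Let $S_\theta(x)$ be the expected penalty.

*Step 3.* At a contested max visit with $|z|\le R$, round $z$ down to $\theta\in\Theta$ and estimate $S_\theta(x)$. The visit *passes* if the estimate is at most $h$. Min visits use the mirror image of this test, obtained by negating all values and exchanging max with min.

A visit is *skipped* if it is idle, or if it is unmarked and passes. Otherwise it is *kept*. The new kernel $P'$ follows $P$ until the first kept visit.

**Basic estimates.** Let $\zeta$ be the sum of the absolute estimation errors at a visit. Given the point and the past, $\|\zeta\|_2\le4\alpha$. Write $q=q^-$ and $w=w^-$. Then $|q-\bar Q|\le2b$ and $|w-\bar V|\le2b$. At an unflagged visit,

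$$|V-Q|\le5b+\zeta,\qquad|w-q|\le6b+\zeta.\tag{4}$$

Let $y(x)$ be the expected sum of $|w-q|$ over the visits before the first flag, on a path leaving $x$. Put $y=0$ at final points. By (4), $y=O(Bb)$. Telescoping $q=Pw$ gives $|q-n|\le y+2b$. Hence, at a contested visit,

$$|z|\le8b+y+\zeta.\tag{5}$$

Consider a path $x_0,x_1,\dots$ stopped at a visit $\tau$ no later than the first flag, and let $\Xi=\sum_{t\le\tau}\xi_t$. Then $\mathbb E\Xi=0$ and

$$V(x_\tau)-\Xi-Q(x_0)=\sum_{t=1}^{\tau}\big(V(x_t)-\xi_t-Q(x_{t-1})\big)+\sum_{t=1}^{\tau-1}(Q-V)(x_t).$$

Since $\Pr(\tau\ge t)\le(1-1/B)^{t-1}$, (M2) and (4) bound the $L^2$ norm of this expression by $O(BR)$. So an accuracy-$b$ estimate of $V(x_\tau)$, minus $\Xi$, has mean $\mathbb E\bar V(x_\tau)$ and standard deviation $O(BR)$.

Therefore $K^{O(1)}$ paths suffice to estimate $n$, or $P'\bar V$, without bias and to accuracy $\alpha$. By (5), the same holds for $S_\theta$. Each of the three steps invokes only earlier steps, which gives the stated cost.

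**Skipping loses little.** The construction is invariant under the mirror symmetry, so we prove only the lower half of (M1). Let $q',w'$ be the lower values for $P'$ with toll $c'$. We show that $q'\ge q-O(\epsilon/\sqrt K)$ by backward induction on position. We may therefore assume that $q'\ge Q-\epsilon$ at all later positions, and all visits below are to such positions.

At a visit, let $\nu=q'$ if it is skipped and $\nu=w'$ if it is kept. Let $\tilde n=\bar V$ if it is flagged and $\tilde n=n$ otherwise. Then $q'(x)$ and $n(x)$ are the expectations of $\nu$ and $\tilde n$ at the visit following $x$.

Run a trial from $x$, performing all three steps at each visit. Interrupt it at any kept min visit that does not end it and has $\nu=G$. At the last visit, we have the following bounds.

- At an interruption or a visit of type (c), $\nu-\tilde n\ge G-n\ge\theta-h-\zeta$.
- At type (a), $\nu\ge V-2\epsilon$, so $\nu-\tilde n\ge-2b\ge\theta-2R$.
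- At type (b), $\nu\ge V-2\epsilon$ and $V\ge G-5b-\zeta$, so $\nu-\tilde n\ge\theta-2R-|z|-2\zeta$.

At all earlier visits, $\nu\ge q'-c'$. The expected length is at most $B$, and $B(c'+8\alpha)\le h$. Optional stopping gives

$$q'(x)-n(x)\ge\theta-S_\theta(x)-2h.$$

It follows that every skipped max visit satisfies

$$G-q'\le4h+2\zeta.\tag{6}$$

Indeed, if the visit passes, then $G\le n+\theta+h+\zeta$ and $S_\theta\le h+\zeta$. If it is idle, then $G\le Q-3b+\zeta\le q'+\zeta$.

**Comparing the models.** Follow a $P$-path from $x_0$ until the first visit $\tau$ that is final, or is a max visit with $G\ge q-c$, or is a kept min visit with $G\le q'-c'$. For $1\le t<\tau$, we have $\delta_t=(q-w)(x_t)\ge c$. Put

$$\beta=\mathbb E\sum_{1\le t<\tau}\delta_t,\qquad\mu=1+\beta/\epsilon.$$

Then $\mathbb E\tau\le K^{25}\mu$, and $Z=\mathbb E\sum_{t\le\tau}\zeta_t\le4h\mu$.

Before $\tau$, we have $w-\nu\le q-q'-\delta_t+c'\mathbf 1_{\text{kept}}$. At $\tau$, we have $w\le\nu$ unless the visit is a skipped max visit, in which case $w=G$ and (6) applies. Thus

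$$(q-q')(x_0)\le-\beta+c'\,\mathbb E[\#\text{kept}]+4h+2Z.\tag{7}$$

We claim that $\mathbb E[\#\text{kept}]=O(K^{24}\mu)$. Given this, the right side of (7) is $-\beta+O((\epsilon+\beta)/\sqrt K)$. For large $K$, this is at most $O(\epsilon/\sqrt K)$, as required.

**Counting kept visits.** All counts and sums below run over $1\le t\le\tau$. A kept visit is marked, is flagged, has $|z|>R$, or fails its test. Marks contribute at most $K^{24}\mu$ in expectation.

*Flags.* Random flags contribute at most $K^{14}\mu$, and fewer than $K$ gates have a large off-path child. Suppose that $t<\tau$ and $\sigma(\hat G-\hat Q)>4b$. At a max visit, $G<q$ forces $\zeta_t\ge2b$. At a min visit, $\delta_t\ge q-G\ge2b-\zeta_t$. So the expected number of flags is $F=O(K^{14}\mu)$.

*Large scores.* By the definition of $y$,

$$y(x_{t-1})\le\mathbb E\big[\mathbf 1_{\text{unflagged}}|w-q|(x_t)+(1-1/B)y(x_t)\mid\text{past}\big].$$

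Summing, and using (4) at $\tau$, gives

$$Y=\mathbb E\sum_t y(x_t)\le B(\sup y+\beta+6b+Z)=O(K^{23}\epsilon\mu).$$

By (5), the expected number of contested visits with $|z|>R$ is $O((Y+Z)/R)=O(K^{21}\mu)$.

*Upcrossings.* To count failed tests, fix $|\vartheta|\le R+h$. Call a contested min visit *low* if $z\le\vartheta$, and a contested max visit *high* if $z\ge\vartheta+h$. Let $U$ be the expected maximum number of disjoint flag-free intervals that run from a low visit to a high visit.

We apply Doob's upcrossing argument to $X=w-\tilde n$. Buy at a low visit when not already holding, and sell at the next high visit, the next flag or $\tau$, whichever comes first. After an unflagged visit $t<\tau$, the expected increment of $X$ is $\delta_t$. So the expected total gain is at most $\beta$.

At low visits, $X\le\vartheta+\zeta$. At high visits, $X\ge\vartheta+h-\zeta$. At flags, $|X|\le2b$, and always $|X|\le O(Bb)+\zeta$. Hence

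$$hU\le\beta+O(RF+Bb+Z),\qquad\text{so}\qquad U=O(K^{17}\mu).$$

*Failed tests.* Let $f_\theta(x)$ be the probability that a trial from $x$ ends in type (a) or (b), with $f_\theta=0$ at final points. Then

$$f_\theta(x_{t-1})=\mathbb E\big[f_\theta(x_t)+(\mathbf 1_{(a)}+\mathbf 1_{(b)})(1-f_\theta(x_t))-\mathbf 1_{(c)}f_\theta(x_t)\mid\text{past}\big].$$

Summing gives

$$\mathbb E\sum_t\mathbf 1_{(c)}f_\theta(x_t)\le1+F+\mathbb E\sum_t\mathbf 1_{(b)}(1-f_\theta(x_t)).\tag{8}$$

Continue the path beyond $\tau$. The last term of (8) is the expected number of type (b) visits for which the next visit of any of the three types has type (c). At most one such pair extends beyond $\tau$, and the others are disjoint upcrossings with $\vartheta=\theta-h$. So (8) is $O(K^{17}\mu)$.

For mirrored trials, the corresponding pairs are downcrossings. Between two consecutive ones lies an upcrossing or a flag, so the same bound holds.

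Marks are independent and have probability $1/K$, and $|\Theta|=O(K^3)$. Hence the expected sum of $f_\theta$ over all tested visits, each with its own $\theta$, is $O(K^{21}\mu)$.

The expectation of $y$ at the end of a trial from $x$, restricted to type (b), is at most $y(x)$. So (5) gives

$$S_\theta\le3Rf_\theta+y+4B\alpha,$$

and likewise for mirrored trials. A failed test has $S_\theta+\zeta>h$. The expected number of failed tests is therefore at most

$$h^{-1}\,O\big(RK^{21}\mu+Y+B\alpha K^{25}\mu+Z\big)=O(K^{24}\mu).$$

This proves the claim, and with it (M1), for a loss $\lambda'=\lambda+O(\epsilon/\sqrt K)$.

**The new correction.** After drawing $x'\sim P'(x)$, let $\xi'$ be an accuracy-$b$ output of Eval for $V(x')$, minus an independent unbiased estimate of $P'\bar V(x)$ with accuracy $\alpha$. Then $\mathbb E\xi'=0$. By (M1), $|P'V-Q|\le2\lambda'+c'$. Hence

$$\|V(x')-\xi'-Q(x)\|_2\le2b+\alpha+2\lambda'+c'\le(K^{49/50})^2\epsilon,$$

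which is (M2). □

**Lemma 5.** *Fix a constant $K_0\ge2$. Given a model of order $K_0$ and loss $\lambda\le\epsilon/8$, one can estimate $Q$ to accuracy $\epsilon$ using a constant number of samples, calls to* Eval *with size at most $m/2$ and accuracy $\Omega(\epsilon)$, and calls with size at most $m$ and accuracy $K_0\epsilon$. The constants depend only on $K_0$.*

*Proof.* Let $b=K_0\epsilon$, and define $\bar Q$ as before. Put $q_0=\bar Q$ and $q_{t+1}=P\,\mathrm{op}(G,q_t)$. Since op is monotone and 1-Lipschitz, induction gives

$$q^--(2b-ct)_+\le q_t\le q^++(2b-ct)_+.$$

Hence $|q_t-Q|\le3b$ for all $t$, and $|q_t-Q|\le\lambda$ for the constant $t=\lceil2b/c\rceil$.

It remains to estimate $q_t$ to accuracy $\gamma\epsilon$ with a constant number of calls, for constant $t$ and $\gamma$. For $t=0$, average runs of Eval. For $t+1$, average independent copies of $\mathrm{op}(\hat G,\hat q_t)(x')-\xi$, where the two inner estimates have accuracy $\gamma\epsilon/4$. The inner errors contribute at most $\gamma\epsilon/2$. With exact inner values, each summand has mean $q_{t+1}$ and, by (M2), standard deviation at most $3b+K_0^2\epsilon$. A constant number of copies therefore suffices. □

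*Proof of Proposition 1.* Let $K_0$ be a large constant and $K_{i+1}=K_i^{50/49}$. Let $L$ be the first index with $K_L\ge m/\epsilon$. The simulator itself, run to the next point with $\xi=0$, is a model of order $K_L$ and loss at most $mK_L^{-25}\epsilon\le\epsilon/K_L$.

Apply Lemma 4 until the order is $K_0$. The total loss is $O(\epsilon\sum_iK_i^{-1/2})\le\epsilon/8$. Then apply Lemma 5. Every recursive call either reduces the size or multiplies $\epsilon$ by at least $K_0$ without increasing the size, so the recursion is well founded.

Let $\mathcal C(m,\epsilon)$ be the worst expected cost over formulas of size at most $m$. Set it to zero for $m<1$ or $\epsilon\ge1$, charging trivial calls to the caller. Since $\prod_{l\le i}K_l\le K_i^{50}$, there is a constant $C_0$ such that

$$\mathcal C(m,\epsilon)\le C_0\Big[\Big(\frac m\epsilon\Big)^{C_0}+\mathcal C\Big(\frac m2,\frac\epsilon{C_0}\Big)+\sum_{i\ge0}K_i^{C_0}\Big(\mathcal C\Big(\frac m{K_i},\frac\epsilon{K_i^{26}}\Big)+\mathcal C(m,K_i\epsilon)\Big)\Big].$$

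Choose $p\ge C_0$ so that $C_0\sum_iK_i^{C_0-p}\le1/4$. Then choose $k$ so large that each of

$$C_02^{C_0-k},\qquad C_0^{1+p}2^{-k},\qquad C_0\sum_iK_i^{C_0+26p-k}$$

is at most $1/4$. Induction along the recursion, with atoms as the base case, gives $\mathcal C(m,\epsilon)\le m^k\epsilon^{-p}$. □
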